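# The Exact Regret of Maillard Sampling and Its Best Inverse Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits played by Maillard sampling with an exponential-family divergence. An arm pulled $k$ times is drawn with probability proportional to $\exp(-L(k)\,\mathrm{KL}(\hat\mu_a,\hat\mu_{\max}))$. Qin, Jun and Zhang (2025) allow inverse temperatures $L(k)\le k$ and prove asymptotic optimality for $L(k)=k-1$. That criterion ignores terms of order $o(\ln T)$, so it cannot say which $L$ is best.

For instances with a unique best arm, we compute the expected regret up to an additive $o(1)$. The constant term is explicit, and it carries a log-periodic oscillation when a log-likelihood ratio is arithmetic. We deduce that $L(k)=k-1/k$ comes within $o(1)$ of the best $L$ chosen with knowledge of the instance and the horizon. Among temperatures for which $k-L(k)$ has a limit, we characterize all that share this property.

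## 1 Introduction

In a multi-armed bandit, an agent repeatedly chooses one of $K$ arms and sees only the reward of that arm. Arm $a$ pays independent rewards with law $\nu_a$ and mean $\mu_a$. Let arm 1 be the best, let $\Delta_a=\mu_1-\mu_a$, and let $N_{T,a}$ count the pulls of arm $a$ in $T$ rounds. Then
$$\mathrm{Regret}(T)=\sum_{a\ne1}\Delta_a\,\mathbb E N_{T,a}.$$
If the laws lie in a one-parameter exponential distribution (OPED) family, every consistent algorithm has $\mathbb EN_{T,a}\ge(1-o(1))\ln T/D_a$, where $D_a=\mathrm{KL}(\mu_a,\mu_1)$ (Lai and Robbins, 1985).

Qin et al. (2025) attain this bound with a sampling rule indexed by an inverse temperature $L$. They analyze $L(k)=k/d$, $L(k)=k$ and $L(k)=k-1$, and call the last one Exp-KL-MS. Its offset is there to make an integral converge. This suggests a question:

> Which inverse temperature gives the least regret, and what exactly is that regret?

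Changing the offset moves the regret by a bounded amount, so an answer needs precision $o(1)$.

**Our contributions.**

- **Exact regret (Theorem 1).** We give $\mathbb EN_{T,a}$ up to $o(1)$. The formula covers OPED rewards, sub-Gaussian rewards with the Gaussian divergence, and $[0,1]$ rewards with the Bernoulli divergence. We know of no earlier expansion to this precision for an asymptotically optimal bandit algorithm.
- **The best temperature (Theorem 2).** The single choice $L(k)=k-1/k$ is optimal up to $o(1)$ among all $L(k)\le k$, in every family. On non-arithmetic instances, Exp-KL-MS pays exactly one extra pull of each suboptimal arm.
- **All best temperatures (Theorem 3).** If $k-L(k)$ has a limit, then $L$ is optimal in this sense exactly when $k-L(k)$ is positive and tends to zero subexponentially.

**Our techniques.** The pulls of a suboptimal arm behave like an approximate counter whose waiting times are driven by a random walk. We prove that this comparison loses only $o(1)$ pulls in expectation. A change of measure expresses the mean of the counter through a perpetuity, whose Mellin transform gives the constant.

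| Algorithm and analysis | Regret minus $\sum_a\Delta_a\ln T/D_a$ |
|---|---|
| kl-UCB (Cappé et al., 2013) | at most $O(\sqrt{\ln T})$ |
| IMED (Honda and Takemura, 2015) | at most $-c\ln\ln T$, in their model |
| Exp-KL-MS (Qin et al., 2025) | $o(\ln T)$ |
| Exp-KL-MS and $L(k)=k-1/k$ (here) | explicit constant and periodic terms, plus $o(1)$ |

## 2 Preliminaries

In round $t$ the agent pulls arm $I_t$. The empirical mean of arm $a$ after round $t$ is $\hat\mu_{t,a}$, and $\hat\mu_{t,\max}$ is the largest of these. The mean of the first $k$ rewards of arm $a$ is $\bar X_{a,k}$. Constants $c,C>0$ may depend on the instance and on the fixed temperature $L$, but not on $T$. Euler's constant is $\gamma$.

### 2.1 OPED family and variance function

Let $p_\theta(dx)=e^{\theta x-b(\theta)}\rho(dx)$, where $\rho$ is non-degenerate and $\theta$ lies in the interior $\Theta$ of $\{b<\infty\}$. Let $\mathcal I=b'(\Theta)$. For $y\in\mathcal I$, write $\theta(y)=(b')^{-1}(y)$ and $V(y)=b''(\theta(y))$. Put $\theta_a=\theta(\mu_a)$.

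**Assumption 1.** $\mathcal I$ is the interior of the convex hull of the support of $\rho$.

This holds for the Bernoulli, Poisson, Gaussian, Gamma and inverse Gaussian families.

**Assumption 2.** For every arm, $\mu_a\in\mathcal I$ and $\int e^{zx}\nu_a(dx)\le\int e^{zx}p_{\theta_a}(dx)$ for all real $z$.

This includes $\nu_a=p_{\theta_a}$ and the sub-Gaussian and bounded cases above. It keeps empirical means in the closure of $\mathcal I$.

**Assumption 3.** $\mu_a<\mu_1$ for all $a\ne1$.

All three assumptions are in force throughout. With $b^*$ the convex conjugate of $b$, define
$$\mathrm{KL}(x,y)=b^*(x)-\theta(y)x+b(\theta(y)),\qquad \mathrm{KL}^+(x,y)=\mathrm{KL}(x,y)\mathbf 1\{x\le y\}.$$
At an endpoint $y$ of $\mathcal I$, the divergence is $0$ if $x=y$ and $\infty$ otherwise, with $0\cdot\infty=0$. Note that $\partial_y\mathrm{KL}^+(x,y)=(y-x)_+/V(y)$. Assumption 2 gives the Chernoff bound
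$$\mathbb P\big(\bar X_{a,k}\le\mu_a,\ k\,\mathrm{KL}(\bar X_{a,k},\mu_a)\ge z\big)\le e^{-z},\tag{1}$$
and the same bound on the side $\bar X_{a,k}\ge\mu_a$.

## 3 Related Work

### 3.1 First-order guarantees

The sampling rule goes back to Honda and Takemura (2011) and Maillard (2011). Bian and Jun (2022) treat sub-Gaussian rewards, and Qin et al. (2023) treat bounded rewards. Baudry et al. (2023) and Qin et al. (2025) reach further models by lowering the exponent. These papers identify the coefficient of $\ln T$. We borrow the probability transfer argument of Qin et al. (2025) to count rounds in which the best arm is underestimated.

### 3.2 Beyond the first order

Honda and Takemura (2015) and Garivier et al. (2019) give upper and lower bounds at order $\ln\ln T$. Fan and Glynn (2022) prove laws of large numbers and central limit theorems for Thompson sampling and UCB. Han (2026) describes the pull counts of generalized Thompson sampling. Like both of these papers, we study the waiting times between pulls. Their limit theorems do not determine bounded terms of the expected regret.

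### 3.3 Renewal theory and approximate counting

Writing a likelihood ratio statistic as a random walk plus a slowly changing term comes from nonlinear renewal theory (Lai and Siegmund, 1979; Woodroofe, 1982). That theory expands expected first-passage times, whereas here every level is left after a random wait.

With deterministic increments, our counter is a continuous-time version of the counter of Morris (1978). Flajolet (1985) found its mean and its oscillation.

With random increments, the counter is related to the work of Goldie (1991) and Bertoin and Yor (2002). The Mellin recurrence in Lemma 3 is of the type found by Carmona et al. (1997) and solved generally by Patie and Savov (2018). Our uniqueness argument follows Kuznetsov and Pardo (2013). We claim no novelty for that transform, but we prove the form we need.

## 4 Algorithms

Call $L$ *admissible* if $0\le L(k)\le k$ for all $k\ge1$. The algorithm of Qin et al. (2025) pulls each arm once. In each round $t>K$, it draws arm $a$ with probability
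$$p_{t,a}=\frac1{M_t}\exp\big(-L(N_{t-1,a})\,\mathrm{KL}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max})\big),$$
where $M_t\in[1,K]$ normalizes the weights.

An admissible $L$ is *asymptotically affine* if $L(k)=\lambda(k-g)+o(1)$ for some $\lambda\in(0,1]$ and $g\in\mathbb R$. We also use the condition
$$\Sigma(y):=\sum_{k\ge1}\mathbb E\Big[\mathbf 1\{\bar X_{1,k}<y\}\,e^{L(k)\mathrm{KL}(\bar X_{1,k},y)}\Big]<\infty\quad\text{for all }y\in\mathcal I,\ y<\mu_1.\tag{U}$$
Its summands are the integrals that motivate the offset in Exp-KL-MS. By Lemma 1, (U) holds in every family for $k-1$, for $k-1/k$, and for $k/d$ with $d>1$. It also holds for $L(k)=k$ with the Gaussian, Bernoulli or Poisson divergence.

## 5 Performance Guarantees

Fix $a\ne1$ and parameters $(\lambda,g)$. For $X\sim\nu_a$, let $v_a=\operatorname{Var}X$, $r_a=v_a/V(\mu_a)$, and
$$\xi=\lambda\ln\frac{dp_{\theta_a}}{dp_{\theta_1}}(X)=\lambda\big(D_a-(\theta_1-\theta_a)(X-\mu_a)\big),\qquad\varphi(z)=\mathbb Ee^{-z\xi}.$$
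By Assumption 2, $\varphi$ is finite near $[0,1]$ and $\varphi(1)\le1$. Since $\varphi'(0)<0$, convexity gives $\varphi<1$ on $(0,1)$.

Let $S_j$ be a sum of $j$ independent copies of $\xi$. Define
$$J_a=-\sum_{j\ge1}\frac1j\,\mathbb E\frac{S_j}{e^{S_j}-1}=\frac\pi2\int_{\mathbb R}\frac{\ln|1-\varphi(\frac12+\mathrm iw)|}{\cosh^2(\pi w)}\,dw.\tag{2}$$
Ratios at $S_j=0$ are read by continuity. The equality is proved in Lemma 3.

Call $\xi$ *arithmetic* if $\xi\in h\mathbb Z$ almost surely for some $h>0$, and take $h$ maximal. In that case put $\chi_\ell=2\pi\mathrm i\ell/h$, $\beta=\sum_{j\ge1}\mathbb P(S_j=0)/j$, and
$$\Omega_a(x)=-\sum_{\ell\ne0}\frac{\Gamma(-\chi_\ell)}{\sqrt{1+\lambda r_a\chi_\ell}}\,e^{\chi_\ell(x-\beta)}.$$
Otherwise put $\Omega_a=0$. The coefficients decay exponentially, so $\Omega_a$ is smooth and periodic.

**Theorem 1 (Exact regret).** Let $L$ be asymptotically affine with parameters $(\lambda,g)$, and let (U) hold. Then for every $a\ne1$,
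$$\mathbb EN_{T,a}=\Psi_a(\ln T)+o(1),$$
where
$$\Psi_a(s)=\frac{s+\gamma+J_a+\Omega_a(s+\lambda gD_a)}{\lambda D_a}+\frac{(\theta_1-\theta_a)^2v_a}{2D_a^2}-\frac{r_a}{2D_a}+\frac12+g .$$

The formula does not involve $K$, the other suboptimal arms, or any finite set of values of $L$. The reason is that an early mistake only brings forward pulls that would have been made later.

Let $R^\star(T)=\sum_{a\ne1}\Delta_a\Psi_a(\ln T)$, evaluated at $(\lambda,g)=(1,0)$.

**Theorem 2 (Best temperature).** Take the infimum over all admissible $L$, separately for each $T$ and each instance. Then
$$\inf_L\mathrm{Regret}_L(T)=R^\star(T)+o(1).$$
The fixed choice $L_\star(k)=k-1/k$ has regret $R^\star(T)+o(1)$.

**Theorem 3 (All best temperatures).** Let $L$ be admissible, and suppose $k-L(k)$ has a limit in $[0,\infty]$. Then $\mathrm{Regret}_L(T)=R^\star(T)+o(1)$ for every family and instance if and only if
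$$k-L(k)>0\ \text{ for all }k,\qquad k-L(k)\to0,\qquad (k-L(k))^{1/k}\to1.$$

**Corollary 1 (Cost of the offset).** If $\xi$ is non-arithmetic for every suboptimal arm, Exp-KL-MS has regret $R^\star(T)+\sum_a\Delta_a+o(1)$.

**Corollary 2 (Oscillation).** Under the hypotheses of Theorem 1, $\mathbb EN_{T,a}-\ln T/(\lambda D_a)$ converges if and only if $\xi$ is non-arithmetic. For example, it does not converge for Bernoulli arms with $\mu_a=1-\mu_1$.

**Corollary 3 (Gaussian rewards).** For Gaussian rewards with known variance $\sigma^2$, so that $D_a=\Delta_a^2/(2\sigma^2)$, Exp-KL-MS satisfies
$$\mathbb EN_{T,a}=\frac{\ln(TD_a)+\frac12-\gamma}{D_a}+\frac43+\epsilon(D_a)+o(1),\qquad0\le\epsilon(D)\le\frac D{180}.$$

As a check, take $v_a=0$, $D_a=\ln2$ and $(\lambda,g)=(1,0)$. The non-periodic part of $\Psi_a(\ln T)$ is then $\log_2T+\gamma/\ln2+\frac12-\sum_j(2^j-1)^{-1}$. This is Flajolet's formula for the Morris counter.

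## 6 Proof Sketch

Fix $a\ne1$ and an asymptotically affine $L$, and drop the subscript $a$ from $D,v,r,J,\Omega,\Psi$. Put
$$s=\ln T,\qquad m=\lambda D=\mathbb E\xi,\qquad B=(\ln s)^2,\qquad n=\lceil B^2\rceil .$$
Build $S_k=\xi_1+\dots+\xi_k$ from the rewards of arm $a$, and set
$$x_k=\bar X_{a,k},\quad U_k=k(x_k-\mu_a),\quad Q_k=k\,\mathrm{KL}(x_k,\mu_a),\quad Z_k=L(k)\,\mathrm{KL}^+(x_k,\mu_1).$$
The definition of $\mathrm{KL}$ gives
$$\lambda k\,\mathrm{KL}(x_k,\mu_1)=S_k+\lambda Q_k,\qquad S_k=km-\lambda(\theta_1-\theta_a)U_k.\tag{3}$$

**Clocks.** *Stage $k$* consists of the rounds $t>K$ with $N_{t-1,a}=k$. The *hazard* of round $t$ is $-\ln(1-p_{t,a})$. Let $E_0,E_1,\dots$ be independent standard exponentials, independent of the rewards.

We realize the algorithm by pulling $a$ as soon as the total hazard of stage $k$ reaches $E_k$. In every other round, we draw among the remaining arms with their conditional probabilities, using independent randomness. By memorylessness, this gives the correct law.

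**The counter.** Define
$$\mathcal N(x)=\min\Big\{j\ge0:\sum_{i=0}^jE_ie^{S_i}>e^x\Big\},\qquad\Xi(x)=\#\{j\ge\mathcal N(x):E_je^{S_j}\le e^x\}.$$
We start this counter shortly before the walk reaches level $s$. Let
$$\kappa=\min\{k:S_k\ge s-B\},\qquad G=s-S_\kappa-\lambda Q_\kappa+gm .$$
Let $\mathcal N'$ and $\Xi'$ be built from $S'_j=S_{\kappa+j}-S_\kappa$ and $E'_j=E_{\kappa+j}$. They are copies of $\mathcal N$ and $\Xi$, independent of $(\kappa,G)$. Finally, put
$$N^\delta=\kappa+\mathcal N'(G+\delta).$$

Stage $k$ lasts about $E_ke^{Z_k}$ rounds. The stages before $\kappa$ take $o(T)$ rounds, and $Q_k$ barely moves during the next $n$ stages. So $N_{T,a}$ should be close to $N^0$. The following three propositions make this precise.

**Proposition 1.** For fixed $\delta\in[-1,1]$, we have $\mathbb EN^\delta=\Psi(s+\delta)+o(1)$ and $\|N^\delta\|_2=O(s)$.

**Proposition 2.** Run the algorithm with $L$, and assume (U). For fixed $\delta\in(0,1]$, we have $\mathbb EN_{T,a}\le\mathbb EN^\delta+o(1)$.

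**Proposition 3.** Run the algorithm with any $\tilde L$ such that $0\le\tilde L\le L$ and $\sum_{a'\ne1}\mathbb EN_{T,a'}\le s^2$. For fixed $\delta\in(0,1]$, uniformly in $\tilde L$,
$$\mathbb E[N_{T,a}\wedge s^2]\ge\mathbb EN^{-\delta}-o(1).$$

## 7 Conclusions

The expected regret of Maillard sampling can be computed to vanishing error, and the formula identifies the best inverse temperatures.

The results have three limits. The $o(1)$ depends on the instance, and we prove no rate for it. Optimality is within the class $L(k)\le k$, and other algorithms can gain a $\ln\ln T$ term. Finally, with several best arms the normalizer $M_t$ need not approach 1, and we do not determine the constant in that case.

## A Proof of the Main Theorems

### A.1 Proof of Theorem 1

The function $\Psi$ is Lipschitz. Propositions 1 and 2, followed by $\delta\downarrow0$, give the upper bound for every suboptimal arm. In particular, $\sum_{a'\ne1}\mathbb EN_{T,a'}=O(s)$. Proposition 3 therefore applies with $\tilde L=L$, and it gives the lower bound in the same way. ∎

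### A.2 Proof of Theorem 2

Let $\tilde L$ be admissible. If $\sum_{a\ne1}\mathbb EN_{T,a}>s^2$, its regret exceeds $R^\star(T)=O(s)$ for large $T$. Otherwise, apply Propositions 1 and 3 to each arm with $L(k)=k$. Neither proposition needs (U). This gives regret at least $R^\star(T)-o(1)$, uniformly in $\tilde L$.

By Lemma 1, Theorem 1 applies to $L_\star$ with $(\lambda,g)=(1,0)$. ∎

### A.3 Proof of Theorem 3

Sufficiency follows from Lemma 1 and Theorem 1.

For necessity, suppose first that the limit of $k-L(k)$ exceeds some $g>0$. Argue as in A.2 with the majorant $\max\{L(k),k-g\}$, which eventually equals $k-g$. On a Gaussian instance, the regret is at least $R^\star(T)+g\sum_a\Delta_a-o(1)$.

Now suppose the limit is zero. Take two exponential arms with $\mu_1=1$ and $0<y<\mu_2<1$. The event $\mathcal B=\{\bar X_{2,j}\ge y\text{ for all }j\}$ has positive probability, because the underlying walk has positive drift. In this family, $\mathrm{KL}(x,y)\ge\ln(y/x)-1$.

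Let $s\ge2$, and let $k$ satisfy $(k-L(k))s\le1$. For an integer $u\in[k^k,T-k]$, put $x=ye^{-1}(2u)^{-1/L(k)}$.

On $\mathcal B\cap\{\bar X_{1,k}\le x\}$, arm 1 is drawn with probability at most $1/(2u)$ whenever it has exactly $k$ pulls. With conditional probability at least $1/2$, it is not drawn in the first $u$ such rounds, and then $N_{T,2}\ge u$.

Since $kx\le1$ and $k!\le e\sqrt k\,(k/e)^k$,
$$\mathbb P(\bar X_{1,k}\le x)\ge e^{-kx}\frac{(kx)^k}{k!}\ge\frac{y^k(2u)^{-k/L(k)}}{e^2\sqrt k}\ge\frac{c\,y^k}{u\sqrt k}.$$
The last step uses $(k-L(k))s\le1$ and $L(k)\ge1/2$. Summing over $u\ge s^2+1$ gives, for $k\le T/2$,
$$\mathbb E(N_{T,2}-s^2)_+\ge c\,y^kk^{-1/2}\,(s-k\ln k-2\ln s-C).\tag{4}$$

There are two cases.

- If $L(k)=k$ for some $k$, fix that $k$ and let $T\to\infty$.
- If $k-L(k)\le e^{-2\epsilon k}$ for some $\epsilon>0$ and infinitely many $k$, take $y=e^{-\epsilon}$ and $T=\lfloor\exp(e^{2\epsilon k})\rfloor$ along those $k$.

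In both cases the right side of (4) diverges. Either $\mathbb EN_{T,2}>s^2$, or Propositions 1 and 3 give $\Delta_2\,\mathbb E[N_{T,2}\wedge s^2]\ge R^\star(T)-o(1)$. Hence $\mathrm{Regret}_L(T)-R^\star(T)$ is unbounded. ∎

### A.4 Proofs of the Corollaries

Corollary 1 compares $g=1$ with $g=0$.

For Corollary 2, note that in the arithmetic case no displayed coefficient of $\Omega$ vanishes, so $\Omega$ is not constant. Moreover, $\ln T$ approaches every phase modulo $h$ along some subsequence.

For Corollary 3, we have $r=1$, $(\theta_1-\theta_a)^2v=2D$, and $\varphi(\frac12+\mathrm iw)=e^{-D(1/4+w^2)}$. Let $w$ have the logistic density $\frac\pi2\cosh^{-2}(\pi w)$. Its characteristic function is $(x/2)/\sinh(x/2)$, so
$$\mathbb Ee^{-(1/2+\mathrm iw)x}=\frac{x}{e^x-1}.\tag{5}$$
Thus $W=\frac14+w^2$ has $\mathbb EW=\frac13$ and $\mathbb EW^2=\frac2{15}$. Frullani's integral gives
$$\mathbb E\ln W=2\int_0^\infty\Big(\frac{e^{-x}}x-\frac1{e^x-1}\Big)dx=-2\gamma .$$
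For $u>0$, the quantity $\ln(1-e^{-u})-\ln u+u/2=\ln\frac{\sinh(u/2)}{u/2}$ lies in $[0,u^2/24]$. Taking $u=DW$ in (2) gives $J=\ln D-2\gamma-D/6+D\epsilon(D)$, with $0\le\epsilon(D)\le D/180$. Substitute this into Theorem 1. ∎

## B Proof of Propositions

Call an event *negligible* if its probability is $O(s^{-p})$ for every $p$. Lemma 2 provides an event $\mathcal T$ with negligible complement.

### B.1 Proof of Proposition 1

We have $\mathbb P(\kappa>j)\le\mathbb P(S_j<s)\le e^{s/2}\varphi(\frac12)^j$, so $\|\kappa\|_p=O(s)$ for every $p$. By (1), $\mathbb P(Q_k>z)\le2e^{-z}$. Hence
$$\mathbb EQ_\kappa^p\le\sum_k(\mathbb EQ_k^{2p})^{1/2}\,\mathbb P(\kappa\ge k)^{1/2}=O(s).$$
By (7) below, $|U_\kappa|\le C(\kappa+Q_\kappa)$. So all moments of $\kappa$, $Q_\kappa$, $U_\kappa$ and $G$ are polynomially bounded in $s$, and $\mathcal T^c$ contributes $o(1)$ to each of them.

We always have $G\le B+C$. Lemma 3 therefore gives $\|N^\delta\|_2=O(s)$.

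By Lemma 2(a), $m\kappa/s\to1$ in mean. Wald's identities give $\mathbb ES_\kappa=m\mathbb E\kappa$ and $\mathbb EU_\kappa^2=v\mathbb E\kappa$. By Anscombe's theorem, $U_\kappa\sqrt{m/s}$ converges in law to a centered normal variable with variance $v$. Lemma 2(c) now yields
$$\mathbb EQ_\kappa\to r/2,\qquad\mathbb Ee^{-\chi\lambda Q_\kappa}\to(1+\lambda r\chi)^{-1/2}\quad\text{for imaginary }\chi.$$

On $\mathcal T$, we have $G\ge B/2\to\infty$. Conditioning on $G$ and applying Lemma 3,
$$\mathbb EN^\delta=\mathbb E\kappa+\frac{\mathbb EG+\delta+\gamma+J+\mathbb E\,\Omega^0(G+\delta)}m+\frac{\mathbb E\xi^2}{2m^2}+o(1).$$
Here $\mathbb EG=s-m\mathbb E\kappa-\lambda r/2+gm+o(1)$, so $\mathbb E\kappa$ cancels.

In the arithmetic case, $S_\kappa\in h\mathbb Z$. Taking expectations term by term gives $\mathbb E\,\Omega^0(G+\delta)=\Omega(s+\delta+gm)+o(1)$. Finally, $\mathbb E\xi^2/(2m^2)=\frac12+(\theta_1-\theta_a)^2v/(2D^2)$. ∎

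### B.2 Proof of Proposition 2

**Step 1: Underestimation.** Fix $y\in(\mu_a,\mu_1)$ with $\mathrm{KL}(\mu_a,y)>0.9D$. Call a round $t>K$ *low* if $\hat\mu_{t-1,\max}<y$. Let $F$ count the low rounds over the infinite run.

In a low round with $N_{t-1,1}=k$, we have $\bar X_{1,k}<y$ and
$$1\le K\,p_{t,1}\,e^{L(k)\mathrm{KL}(\bar X_{1,k},y)}.$$
Sum over rounds and take expectations, replacing $p_{t,1}$ by $\mathbf 1\{I_t=1\}$. Each $k$ then appears at most once, so $\mathbb EF\le K\Sigma(y)<\infty$.

Let $F'$ count the low rounds after round $s/(2m)$. By dominated convergence, $\mathbb EF'\to0$.

**Step 2: A crude bound.** Fix $y'\in(\mu_a,y)$ and a large constant $C_1$. With probability at least $1-T^{-2}$, we have $x_k\le y'$ for all $k\ge C_1s$. For such $k$ and $x_k$, every round of stage $k$ that is not low has $p_{t,a}\le T^{-2}$. Therefore
$$N_{T,a}\le F+C_1s+1+Y,\qquad Y\ge0,\quad \mathbb EY\le2/T.$$
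It follows that $\mathbb E(N_{T,a}-s^2)_+\to0$.

The same argument shows that every suboptimal arm has $O(s)$ expected pulls. By Markov's inequality, outside a negligible event, arm 1 has at least $\sqrt T/2$ pulls by round $t_0=\lceil\sqrt T\rceil$. By (1) and a union bound, the event
$$\mathcal A=\{\hat\mu_{t,1}\ge\mu_1-s^{-2}\text{ for all }t\ge t_0\}$$
has negligible complement.

**Step 3: Stage lengths.** Work on $\mathcal T\cap\mathcal A$. Consider a stage $k\in[\kappa,s^2]$ that ends by round $T$ and contains no low round.

In its rounds $t\le t_0$, Lemma 2(a) gives $p_{t,a}\le e^{-L(k)\mathrm{KL}^+(x_k,y)}\le T^{-0.8}$. The total hazard of these rounds is $O(T^{-0.3})=o(E_k)$.

In its later rounds, Lemma 2(d) and (e) give $p_{t,a}\le\exp(-Z_k+C(k+B)/s^2)=o(1)$. So the length of the stage is at least
$$(1-o(1))\,E_k\exp\big(Z_k-C(k+B)/s^2\big).$$
If $k\ge\kappa+n$, this exceeds $T$ by Lemma 2(a) and (d), which is impossible. Hence $k=\kappa+j$ with $j<n$. By Lemma 2(c), the length is at least
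$$(1-o(1))\,Te^{-G}E'_je^{S'_j}.\tag{6}$$

**Step 4: Counting.** All stages $k\ge\kappa$ come after round $s/(2m)$.

If $F'=0$, then by (6) the stages $\kappa,\dots,N^\delta$ would together last at least $(1-o(1))e^\delta T>T$ rounds. They cannot all end by round $T$, so $N_{T,a}\le N^\delta$.

In general, consider the stages $k$ with $N^\delta\le k<N_{T,a}\wedge s^2$. At most $F'$ of them contain a low round. By (6), each of the others is counted by $\Xi'(G+\delta)$. Thus, on $\mathcal T\cap\mathcal A$,
$$N_{T,a}\wedge s^2\le N^\delta+F'+\Xi'(G+\delta)\,\mathbf 1\{F'\ge1\}.$$
By Lemma 3 and Cauchy–Schwarz, the last term has mean at most $C\sqrt{\mathbb EF'}\to0$. The complement of $\mathcal T\cap\mathcal A$ contributes $o(1)$ to $\mathbb E[N_{T,a}\wedge s^2]$, and Step 2 removes the truncation. ∎

### B.3 Proof of Proposition 3

Call a round $t>K$ *regular* if $p_{t,1}\ge1-1/s$ and $\hat\mu_{t-1,1}\le\mu_1+s^{-2}$.

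By hypothesis, $\mathbb E\sum_{K<t\le T}(1-p_{t,1})\le s^2$. So the first condition fails in at most $s^3$ rounds on average. When only the second condition fails, arm 1 is pulled with probability at least $1/2$. The expected number of those rounds is therefore at most
$$2\sum_k\mathbb P(\bar X_{1,k}>\mu_1+s^{-2})=O(s^4).$$
Outside a negligible event, at least $T-\sqrt T$ of the first $T$ rounds are regular. These bounds do not depend on $\tilde L$. Work on the intersection of this event with $\mathcal T$.

In a regular round, arm 1 has strictly the largest weight. It is therefore the empirical best arm, and $1/M_t=p_{t,1}$. By Lemma 2(e), a regular round of stage $k\le\kappa+n$ has hazard at least
$$p_{t,a}\ge(1-1/s)\,e^{-L(k)\mathrm{KL}^+(x_k,\mu_1+s^{-2})}=(1-o(1))\,e^{-Z_k}.$$
So stage $k$ contains at most $(1+o(1))E_ke^{Z_k}+1$ regular rounds.

By Lemma 2(a) and (b), the stages $k<\kappa$ contain $O(sBe^{-B/2}T)=o(T)$ regular rounds. By Lemma 2(c) and (d), the stages $\kappa\le k<N^{-\delta}$ contain at most $(1+o(1))e^{-\delta}T+n$ regular rounds. The total is below $T-\sqrt T$ for large $T$. Hence $N_{T,a}\ge N^{-\delta}$.

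On $\mathcal T$ we also have $N^{-\delta}\le\kappa+n\le s^2$. Since $\|N^{-\delta}\|_2=O(s)$, the excluded event contributes $o(1)$ to $\mathbb EN^{-\delta}$. ∎

## C Supporting Lemmas

### C.1 The underestimation condition

**Lemma 1.** An admissible $L$ satisfies (U) in either of these cases:

1. $k-L(k)>0$ for all $k$, and $(k-L(k))^{1/k}\to1$.
2. The family is Gaussian, Bernoulli or Poisson.

*Proof.* Put $d=\mathrm{KL}(y,\mu_1)>0$. For $x\le y$,
$$\mathrm{KL}(x,\mu_1)=\mathrm{KL}(x,y)+d+(\theta_1-\theta(y))(y-x).$$
By (1), $\mathbb P(\bar X_{1,k}<y,\ k\,\mathrm{KL}(\bar X_{1,k},y)\ge z)\le e^{-z-kd}$ for $z\ge0$. Integrating this tail bounds the $k$th term of $\Sigma(y)$ by $e^{-kd}k/(k-L(k))$, as in Qin et al. (2025). This proves case 1.

In case 2, $\mathrm{KL}(x,y)\le(y-x)^2/V(y)$. The last term of the identity then improves the tail bound to $e^{-z-kd-c\sqrt z}$. So the $k$th term is at most $e^{-kd}\big(1+\int_0^\infty e^{-c\sqrt z}dz\big)$. ∎

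### C.2 Typical rewards and clocks

**Lemma 2.** There is an event $\mathcal T$ with negligible complement, determined by the clocks and the rewards of arm $a$, on which the following hold for large $s$. All error bounds are deterministic.

- **(a)** $\kappa=s/m+O(\sqrt{sB})$ and $B/2\le G\le2B$. Also $e^{-B}\le E_k\le B$ for $k\le s^2$, and $x_k=\mu_a+o(1)$ for $\kappa\le k\le s^2$.
- **(b)** $Z_k\le s-B/2$ for $k<\kappa$.
- **(c)** $Q_\kappa=mU_\kappa^2/(2sV(\mu_a))+o(1)$, and $Z_{\kappa+j}=s-G+S'_j+o(1)$ for $0\le j\le n$.
- **(d)** $Z_k\ge s-3B$ for $\kappa\le k\le s^2$, and $Z_k\ge s+3B$ for $\kappa+n\le k\le s^2$. Also $\mathcal N'(G+1)\le n$.
- **(e)** $|L(k)\mathrm{KL}^+(x_k,y)-Z_k|\le C(k+B)/s^2$ for $k\le s^2$ and $|y-\mu_1|\le s^{-2}$.

*Proof.* Let $\mathcal T$ be the event that
$$Q_k\le B/8,\quad|\xi_k|\le B/8,\quad e^{-B}\le E_k\le B\qquad\text{for all }k\le s^2,$$
and that $S'_j\ge jm/2-B$ for all $j$. Then $\mathbb P(\mathcal T^c)\le Cs^2e^{-cB}$. This follows from (1), the exponential moments of $\xi$, and the maximal inequality for the supermartingale $e^{-c(S'_j-jm/2)}$ with $c$ small.

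Convexity and a local quadratic expansion give
$$\mathrm{KL}(x,\mu_a)\ge c\min\{(x-\mu_a)^2,|x-\mu_a|\}.\tag{7}$$
So on $\mathcal T$, $|U_k|\le C(\sqrt{kB}+B)$ for $k\le s^2$. With (3), this locates $\kappa$. Then $s-B\le S_\kappa\le s-7B/8$, and (a) follows. Part (e) follows from the formula for $\partial_y\mathrm{KL}^+$.

For (b), use $Z_k\le(1+C/k)(S_k+\lambda Q_k)$ and $S_k+\lambda Q_k\le C(k+B)$. These give $Z_k=O(B)$ for $k\le B$, and $Z_k\le s-7B/8+C$ for $B<k<\kappa$.

For $\kappa\le k\le s^2$, part (a) and (3) give
$$Z_k=S_k+\lambda Q_k-gm+o(1).\tag{8}$$
If also $k\le\kappa+n$, then $|U_k-U_\kappa|\le CnB$. Taylor's formula gives
$$Q_k=\frac{U_k^2}{2kV(\mu_a)}+O(B^{3/2}s^{-1/2})=\frac{mU_\kappa^2}{2sV(\mu_a)}+o(1),$$
which proves (c).

By (8), $Z_{\kappa+j}\ge s-2B+jm/2-C$ whenever $\kappa+j\le s^2$. Also $E'_ne^{S'_n}\ge e^{nm/2-2B}>e^{G+1}$. This proves (d). ∎

### C.3 The mean of the counter

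**Lemma 3.** For all real $x$, we have $\|\mathcal N(x)\|_2\le C(1+x_+)$ and $\|\Xi(x)\|_2\le C$. Identity (2) holds, and as $x\to\infty$,
$$H(x):=\mathbb E\mathcal N(x)=\frac{x+\gamma+J+\Omega^0(x)}m+\frac{\mathbb E\xi^2}{2m^2}+o(1),$$
where $\Omega^0$ is $\Omega$ with $r$ replaced by $0$.

*Proof.* **Step 1: A tail bound.** Let $A(x)=\#\{j:E_je^{S_j}\le e^x\}$, so that $\mathcal N(x)\le A(x)$. Markov's inequality gives $\mathbb P(E_je^{S_j}\le e^x)\le\sqrt\pi\,e^{x/2}\varphi(\frac12)^j$. Hence $H(x)\le Ce^{x/2}$. Minkowski's inequality gives $\|A(x)\|_2\le C(1+x_+)$.

**Step 2: Change of measure.** Put $\tau_j=\sum_{i<j}E_ie^{S_i}$ and $f(u)=H(\ln u)=\sum_{j\ge1}\mathbb P(\tau_j\le u)$. Conditioning on the walk and summing the densities of the $\tau_j$ gives $f(u)=\int_0^uq$, where
$$q(u)=\sum_{j\ge0}\mathbb E\big[e^{-S_j};\ \tau_j\le u<\tau_{j+1}\big]=\mathbb E\,e^{-S_{\mathcal N(\ln u)}}.$$

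Let $\alpha_1,\alpha_2,\dots$ be i.i.d. and independent of the clocks, with law
$$\mathbb E\,\phi(\alpha)=\mathbb E[e^{-\xi}\phi(e^\xi)]+(1-\varphi(1))\,\phi(0).$$
Define the perpetuity $\zeta=\sum_{j\ge0}E_j\alpha_1\cdots\alpha_j$.

For $0<p<1$, we have $\mathbb E\alpha^p=\varphi(1-p)<1$. Subadditivity of $u^p$ and the bound $\zeta\ge E_0$ give $\mathbb E\zeta^p<\infty$ for $|p|<1$.

The $j$th term of $q(u)$ is the probability that the partial sums of $\zeta$ first exceed $u$ at term $j$. Therefore $q(u)=\mathbb P(\zeta>u)$.

**Step 3: Renewal equation.** Conditioning on $E_0$ and $\xi_1$,
$$f(u)=\int_0^ue^{-(u-w)}\big(1+\mathbb Ef(we^{-\xi})\big)\,dw .$$
Differentiating gives $q(u)=1+\mathbb Ef(ue^{-\xi})-f(u)$. Equivalently,
$$H(x)=\mathbb P(\ln\zeta\le x)+\mathbb EH(x-\xi).$$
Iterate this identity. By Step 1, $\mathbb EH(x-S_j)\to0$. Hence
$$H(x)=\mathbb E\,\mathcal U(x-\ln\zeta),\qquad\mathcal U(x)=\sum_{j\ge0}\mathbb P(S_j\le x).$$

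We use the second-order renewal theorem for a walk with positive mean and finite variance (Stone, 1965; Feller, 1971, Chapter XI). As $x\to\infty$,
$$\mathcal U(x)=\frac xm+\frac{\mathbb E\xi^2}{2m^2}+\frac hm\Big(\frac12-\Big\{\frac xh\Big\}\Big)+o(1).$$
Here $\{\cdot\}$ is the fractional part, and that term is absent when $\xi$ is non-arithmetic. In particular, $\mathcal U(x)-x_+/m$ is bounded on $\mathbb R$.

The Fourier series $\frac12-\{u\}=\sum_{\ell\ne0}e^{2\pi\mathrm i\ell u}/(2\pi\mathrm i\ell)$ has bounded symmetric partial sums, and $\ln\zeta$ has a density. Dominated convergence gives
$$H(x)=\frac{x-\mathbb E\ln\zeta}m+\frac{\mathbb E\xi^2}{2m^2}+\frac1m\sum_{\ell\ne0}\frac{e^{\chi_\ell x}}{\chi_\ell}\,\mathbb E\zeta^{-\chi_\ell}+o(1),\tag{9}$$
again without the sum in the non-arithmetic case.

**Step 4: The Mellin transform.** Let $\mathcal M(z)=\mathbb E\zeta^z$. For $0<\Re z<1$ and $u\ge0$, integration by parts gives $\mathbb E(E_0+u)^z=u^z+z\,\mathbb E(E_0+u)^{z-1}$. Write $\zeta=E_0+\alpha_1\zeta'$, where $\zeta'$ has the law of $\zeta$ and is independent of $(E_0,\alpha_1)$. Then
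$$(1-\varphi(1-z))\,\mathcal M(z)=z\,\mathcal M(z-1).\tag{10}$$

For $|\Re z|\le3/4$, define
$$\psi(z)=\sum_{j\ge1}\frac1j\,\mathbb E\frac{e^{zS_j}-1}{e^{S_j}-1}.$$
On this strip,
$$\Big|\frac{e^{zx}-1}{e^x-1}\Big|\le C\Big(1+\min\Big\{|z|,\frac1{|x|}\Big\}\Big)\big(e^{-x/4}+e^{-3x/4}\big).$$
Since $\varphi(\frac14)<1$ and $\varphi(\frac34)<1$, the function $\psi$ is analytic inside the strip. Dominated convergence gives $\psi(z)=\beta z+o(|z|)$ as $|\Im z|\to\infty$. Here $\beta=\sum_j\mathbb P(S_j=0)/j$, whether or not $\xi$ is arithmetic.

For $\frac14<\Re z<\frac34$,
$$\psi(z)-\psi(z-1)=\sum_j\frac{\varphi(1-z)^j}j=-\ln(1-\varphi(1-z)).$$
So $\Gamma(1+z)e^{\psi(z)}$ also satisfies (10). The ratio of $\mathcal M$ to this function therefore extends to an entire function of period 1.

By Stirling's formula, the ratio has modulus at most $e^{(\pi/2+o(1))|\Im z|}$. This growth is slower than $e^{2\pi|\Im z|}$, so all its non-constant Fourier coefficients vanish. The ratio equals 1 at $z=0$. Hence
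$$\mathcal M(z)=\Gamma(1+z)\,e^{\psi(z)}.$$

Differentiating at $0$ gives $\mathbb E\ln\zeta=-\gamma-J$. In the arithmetic case, $e^{\chi_\ell S_j}=1$, so $\mathcal M(-\chi_\ell)=\Gamma(1-\chi_\ell)e^{-\beta\chi_\ell}$. Substituting both into (9) proves the expansion of $H$.

Identity (2) follows by applying (5) at $x=S_j$, summing the logarithmic series, and taking real parts.

**Step 5: The bound on $\Xi$.** The index $\mathcal N=\mathcal N(x)$ is a stopping time for the pairs $(\xi_j,E_j)$. Applying Step 1 after it gives
$$\mathbb E\,\Xi(x)^2\le C\,\mathbb E\big(1+(x-S_{\mathcal N})_+\big)^2\le C\big(1+e^xq(e^x)\big).$$
Since $q$ is non-increasing, $e^xq(e^x)\le2\big(H(x)-H(x-\ln2)\big)$. This is bounded in $x$ by Step 1 and (9). ∎
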